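# THE PRICE OF A SHUFFLE: WHAT THE MATRIX LAYOUT IS WORTH UNDER ROW-BLOCK CURVATURE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Muon knows which parameters share a row or column, while normalized momentum and Adam do not. Can any optimizer match Muon without this knowledge? We answer this question under the row-block curvature model of Muse. Native Muon finds an $\varepsilon$-stationary point of a function of a $p\times q$ matrix in $O(T(1+S))$ queries, where $T=L\Delta/\varepsilon^2$ and $S$ is the squared noise-to-accuracy ratio. We prove that in high dimension the minimax complexity of **all** layout-blind algorithms is $\Theta(T(\sqrt h+\chi S))$. Here $h$ and $\chi$ measure the heterogeneity of row curvature and row noise. The $\sqrt h$ lower bound holds even with exact derivatives of every order. A Euclidean momentum method attains the rate, so curvature heterogeneity gives Muon no advantage in the leading stochastic term. We also determine how long the layout takes to learn. When noise dominates and $T\le q$, the blind complexity is $\widetilde\Theta(S\min\{\chi T,q\})$, including for square matrices. For $T\ge q$, a coordinatewise method matches Muon's bound up to logarithms.

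## 1 INTRODUCTION

Muon updates a weight matrix along the polar factor of its momentum and is effective in language-model training (Jordan et al., 2024; Liu et al., 2025). In Muse, Chang et al. (2026) observed that shuffling the entries before this operation removes Muon's advantage over normalized SGD with momentum (nSGDM). They relate the advantage to heterogeneous row-block curvature: their upper bound for Muon involves average row curvature, and their upper bound for nSGDM involves the maximum. Tao et al. (2026) prove a separation from SGD and SGD with momentum (SGDM) under spectral-norm smoothness. Both comparisons leave open whether a better vector method could close the gap. This leads to our question: **how many oracle queries is knowledge of the matrix layout worth?**

In this work, we treat the layout as information. An algorithm is *layout-blind* if it must work under an unknown permutation of the entries. Lower bounds for this class apply to nSGDM, Adam, sign descent, full-matrix AdaGrad, L-BFGS, and Muon with fixed or stepwise shuffling. They also apply to algorithms with unlimited memory and computation that try to reconstruct the layout.

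Our contributions, summarized in Table 1, are as follows:

- **Lower bounds for every blind algorithm.** Curvature heterogeneity costs a factor $\sqrt h$ in the noiseless term, and noise heterogeneity costs a factor $\chi$ in the stochastic term. This holds even when each entry's position is known up to two possibilities.
- **A matching Euclidean method.** A momentum method with scalar step sizes attains both terms up to universal constants. Its stochastic term depends on average row curvature, although it never identifies the rows.
- **The cost of learning the layout.** A coordinatewise method removes the factor $\chi$ at the price of replacing $T$ by $T+q$. When noise dominates, this threshold is optimal up to logarithms.

Table 1: Query complexity. Lower bounds also require $p$ and $T$ to exceed polylogarithmic thresholds.

| Optimizer | Queries | Range |
|---|---|---|
| Native Muon | $O(T(1+S))$ | all parameters |
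| Best blind algorithm | $\Theta(T(\sqrt h+\chi S))$ | $q\ge\widetilde\Omega(\max\{p,hT,\chi T\})$ |
| Best blind algorithm | $\widetilde\Theta(S\min\{\chi T,q\})$ | $S\ge\sqrt h$, $T\le q$ |
| Best blind algorithm | $\widetilde O(TS)$ | $S\ge\sqrt h$, $T\ge q$ |

Appendix A discusses earlier results and credits the techniques we use.

## 2 AN ORACLE FRAMEWORK FOR MATRIX LAYOUT

We first fix notation. Parameters lie in $\mathbb R^{p\times q}$ with $2\le p\le q$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_2$ and $\|\cdot\|_*$ for the spectral and nuclear norms, and $\circ$ for the entrywise product. The letters $c,C$ denote positive universal constants.

Our curvature condition is Assumption 3.4 of Chang et al. (2026), imposed at every point.

**Assumption 2.1.** *The objective $f$ is twice continuously differentiable, with $f(0)-\inf f\le\Delta$. There are a partition of the rows into groups $I_j$ and numbers $L_j,\kappa$ such that every Hessian $H$ satisfies*
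$$\|H_{jj}\|_2\le L_j,\qquad \|H-\operatorname{blkdiag}_jH_{jj}\|_2\le\kappa .$$
*With $\lambda_i=L_j+\kappa$ for $i\in I_j$, we have $\sum_i\lambda_i\le L$ and $\max_i\lambda_i\le\Lambda:=hL/p$, where $1\le h\le p$.*

**Assumption 2.2.** *A query at $W$ returns $\nabla f(W)+\xi$, using fresh randomness, with $\mathbb E\xi=0$ and $\mathbb E\|\xi_{i,:}\|^2\le\sigma_i^2$. Moreover, $\sum_i\sigma_i\le\sigma_*$ and $\sum_i\sigma_i^2\le\sigma^2:=\chi\sigma_*^2/p$, where $1\le\chi\le p$.*

Thus $h$ is the maximum-to-average curvature ratio, with coupling included. The ratio $\chi$ is the rowwise analogue of the noise concentration of Tao et al. (2026). For accuracy $\varepsilon$, set
$$T=L\Delta/\varepsilon^2\ge1,\qquad S=\sigma_*^2/\varepsilon^2,\qquad \ell=\log\big(eqT(1+S)\big).$$

**Definition 2.1.** A *layout-blind algorithm* knows $p,q,L,\Delta,h,\sigma_*,\chi,\varepsilon$. It queries $f\circ\Pi$ for an unknown entry permutation $\Pi$ and outputs $\widehat x$. It succeeds if $\|\nabla f(\Pi\widehat x)\|_*\le\varepsilon$. Let $N_{\rm blind}$ be the least number of queries with which a randomized algorithm succeeds with probability at least $2/3$ for every admissible objective, oracle and $\Pi$.

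A permutation-equivariant method behaves identically under every $\Pi$. Lower bounds on $N_{\rm blind}$ therefore apply to it in the native layout.

We record the elementary facts used below. Put $\|U\|_\lambda^2=\sum_i\lambda_i\|U_{i,:}\|^2$. Assumption 2.1 gives $|\langle U,HU\rangle|\le\|U\|_\lambda^2$, and hence
$$|\langle U,HV\rangle|\le\|U\|_\lambda\|V\|_\lambda. \tag{1}$$
So $\nabla f$ is $\Lambda$-Lipschitz in Frobenius norm, and $L$-Lipschitz from spectral to nuclear norm. If $P$ projects onto a set of rows with $\lambda_i\le\mu$, splitting $H$ into its block-diagonal part and the remainder gives $\|PH\|_2\le\mu$. Therefore
$$\|P\nabla f(W)-P\nabla f(W')\|\le\mu\|W-W'\|. \tag{2}$$
Finally, $\|G\|_*\le\sum_i\|G_{i,:}\|$ for every matrix $G$.

## 3 LAYOUT INFORMATION AND OPTIMIZATION COMPLEXITY

We begin with Muon's guarantee. We then bound every blind algorithm from below and give two methods that meet the bounds.

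### 3.1 The Native Benchmark

The following is a version of known guarantees (Shen et al., 2025; Tao et al., 2026).

**Proposition 3.1.** *With tuned constant step size and momentum, exact-polar Native Muon satisfies $\mathbb E\|\nabla f(\widehat W)\|_*\le\varepsilon/10$ at a uniformly chosen iterate after $CT(1+S)$ queries.*

See Appendix B for the proof.

**Remark 3.1.** For large $q$ this order is optimal even with the layout known. Arjevani et al. (2023) consider $L_0$-smooth functions $F$ in polynomial dimension with noise variance $\sigma_0^2$. They show that reaching expected gradient norm $\varepsilon_0\le c\sqrt{L_0\Delta}$ requires $\Omega(L_0\Delta\varepsilon_0^{-2}(1+\sigma_0^2\varepsilon_0^{-2}))$ queries. Apply this to $f(W)=F(p^{-1/2}\sum_iW_{i,B_i})$, with disjoint column sets $B_i$ and $(L_0,\sigma_0,\varepsilon_0)=(L/p,\sigma_*/\sqrt p,\varepsilon/\sqrt p)$.

### 3.2 Lower Bounds under Entry Shuffling

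**Theorem 3.2.** *Let $T\ge C$, $p\ge C\ell$ and $q\ge C\ell p$.*

*(i) If $q\ge C\ell hT$, then $N_{\rm blind}\ge cT\sqrt h$. This holds even if each query returns the exact function value and all derivatives.*

*(ii) If $q\ge C\ell\chi T$, then $N_{\rm blind}\ge cT\chi S$. This holds even for $h=1$.*

*In both parts, the algorithm may be given disjoint pairs of entries, each within one column, and be told that $\Pi$ only swaps some of these pairs.*

**Corollary 3.3.** *For every $q\ge p\ge C\ell^2$ and $C\ell\le T\le q$,*
$$N_{\rm blind}\ge c\,\ell^{-3}\,T\left(\sqrt{\min\{h,q/T\}}+S\min\{\chi,q/T\}\right).$$
*For $q=p\ge C$ and $T\ge C$, at least $c\sqrt h-1$ queries are needed even for convex objectives with exact derivatives.*

See Appendix C for the proofs.

**Remark 3.2.** Taking $h=p$ gives convex problems on square matrices that Muon solves in $O(1)$ steps, while every blind method, including Newton's method, needs $\Omega(\sqrt p)$. After transposition, the swaps lie within rows. The lower bounds then also cover rowwise methods such as RMNP (Deng et al., 2026), whereas Muon commutes with transposition and keeps its guarantee.

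### 3.3 A Matching Method without Matrix Structure

Algorithm 1 imitates one step of length $\delta$ along the gradient restricted to rows of curvature at most $\mu$. It does so without locating those rows.

**Algorithm 1** Epoch$(x;\mu,\delta)$

1. Set $n=\lceil\max\{1,\,2\sqrt{\Lambda/\mu},\,\sigma^2/(\mu\delta)^2\}\rceil$, $\eta=1/(\mu n^2)$, $x_1=x$ and $M_1=0$.
2. For $t=1,\dots,n$:
   - Draw $s_t\sim\mathrm{Exp}(1)$ and query a gradient $g_t$ at $y_t=x_t+s_tM_t$.
   - Set $x_{t+1}=y_t-\eta g_t$.
   - Let $M_{t+1}$ be the projection of $M_t-\eta g_t$ onto the Frobenius ball of radius $\delta/n$.
3. Return $x_{n+1}$.

**Theorem 3.4.** *Running Algorithm 1 at randomly chosen scales gives*
$$N_{\rm blind}\le CT\left(\sqrt h+p\sigma^2/\varepsilon^2\right)=CT(\sqrt h+\chi S).$$
*Only unbiasedness and $\mathbb E\|\xi\|^2\le\sigma^2$ are required of the noise. In particular, $N_{\rm blind}=\Theta(T(\sqrt h+\chi S))$ under the conditions of Theorem 3.2.*

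See Appendix D for the proof.

**Claim 1.** The layout saves a factor $\sqrt h$ in the noiseless term and a factor $\chi$ in the stochastic term. If noise is evenly spread over rows and $S\ge\sqrt h$, a Euclidean method matches Muon's rate. The maximum curvature in the nSGDM bound of Muse is therefore avoidable in the leading stochastic term.

### 3.4 Learning the Layout

Corollary 3.3 caps each heterogeneity ratio at $q/T$. The next theorem shows that a long run does let an optimizer learn which coordinates tolerate large steps.

**Theorem 3.5.** *For every $k\ge1$, a coordinatewise algorithm achieves*
$$N_{\rm blind}\le C\ell^7\left(T+q+hq/k^4\right)(k+S).$$

See Appendix E for the algorithm and proof. Taking $k=h^{1/4}$ and combining with Theorem 3.4 and Corollary 3.3, we obtain the following conclusion.

**Claim 2.** Let $S\ge\sqrt h$, $p\ge C\ell^2$ and $T\ge C\ell$. If $T\le q$, then $N_{\rm blind}=\widetilde\Theta(S\min\{\chi T,q\})$. If $T\ge q$, a blind algorithm matches Muon's bound up to logarithms. Taking $k=1$, the latter holds at every noise level once $T\ge hq$.

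## 4 DISCUSSION

Shuffling removes information that no optimizer can recover cheaply. Under row-block curvature, this information helps through curvature when gradients are accurate and through uneven noise when they are not. Its value expires on long runs.

These are worst-case results, and the Muon benchmark uses the exact polar factor. The noisy construction uses rare large gradients, so lighter-tailed noise may be easier for blind methods. Our bounds on the noiseless term do not match for $q/h\ll T\ll hq$. The upper bounds rely on (2), which spectral-norm smoothness alone does not provide.

## REFERENCES

Z. Allen-Zhu and L. Orecchia. Linear coupling: An ultimate unification of gradient and mirror descent. *ITCS*, 2017.

Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, and B. Woodworth. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 2023.

Y. Carmon, J. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 2020.

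N. Cesa-Bianchi, Y. Mansour, and G. Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 2007.

D. Chang et al. Muse: Representation geometry of Muon beyond normalized momentum. arXiv:2607.14536, 2026.

A. Cutkosky, H. Mehta, and F. Orabona. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. *ICML*, 2023.

S. Deng et al. RMNP: Row-momentum normalized preconditioning for scalable matrix-based optimization. arXiv:2603.20527, 2026.

J. Duchi, E. Hazan, and Y. Singer. Adaptive subgradient methods for online learning and stochastic optimization. *JMLR*, 2011.

M. Even et al. Continuized accelerations of deterministic and stochastic gradient descents, and of gossip algorithms. *NeurIPS*, 2021.

W. Gao, Y.-C. Chu, Y. Ye, and M. Udell. Gradient methods with online scaling. *COLT*, 2025.

C. Guzmán and A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. *Journal of Complexity*, 2015.

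J. Hermant et al. Continuized Nesterov momentum achieves the $O(\varepsilon^{-7/4})$ complexity in smooth nonconvex optimization. arXiv:2602.05504, 2026.

F. Hübler, T. Pethick, and S. Sra. Free heavy-tailed lunch for Muon: A theoretical justification of empirical success. arXiv:2606.14560, 2026.

K. Jordan et al. Muon: An optimizer for hidden layers in neural networks, 2024.

J. Liu et al. Muon is scalable for LLM training. arXiv:2502.16982, 2025.

R. T. Rockafellar and S. Uryasev. Optimization of conditional value-at-risk. *Journal of Risk*, 2000.

W. Shen, R. Huang, M. Huang, C. Shen, and J. Zhang. On the convergence analysis of Muon. arXiv:2505.23737, 2025.

H. Tao, D. Yu, D. Zou, and L. Zhang. When and why Muon wins: A complexity-theoretic separation from SGD. arXiv:2611.41906, 2026.

J. Zhang and T. Lin. Tight complexity of Muon under heavy-tailed noise. arXiv:2605.18528, 2026.

Q. Zhang and A. Cutkosky. Random scaling and momentum for non-smooth non-convex optimization. arXiv:2405.09742, 2024.

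# APPENDIX

## A MORE RELATED WORK

► **Separations for Muon.** Under spectral-norm smoothness and a noise-covariance bound, Tao et al. (2026) obtain $\Theta(T(1+S))$ for Muon and $\Theta(pT(1+\chi S))$ for SGD and SGDM. Our hard noise has diagonal $\xi\xi^\top$, so Theorem 3.2 also holds in their model. It shows that their factor $\chi$ binds every blind algorithm. Hübler et al. (2026) and Zhang & Lin (2026) prove lower bounds for algorithms that know the layout, which concern Muon's optimality.

► **Lower-bound techniques.** Gated chains with random hidden directions follow Carmon et al. (2020), and Bernoulli masking follows Arjevani et al. (2023). Our wall is a relative of the staggered maximum in Guzmán & Nemirovski (2015), written with the quantile formula of Rockafellar & Uryasev (2000). We add an objective whose low-curvature part is locally invariant under the unresolved swaps, and a bound on how fast the wall reveals them.

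► **Upper-bound techniques.** We use the reduction of Cutkosky et al. (2023) with the exponential scaling of Zhang & Cutkosky (2024). Paying for regret with a gradient step is linear coupling (Allen-Zhu & Orecchia, 2017). The resulting iteration resembles continuized momentum (Even et al., 2021; Hermant et al., 2026). Appendix E also uses AdaGrad steps (Duchi et al., 2011) and Prod weights (Cesa-Bianchi et al., 2007). Gao et al. (2025) previously learned diagonal scalings online.

## B PROOF OF PROPOSITION 3.1

Let $G_t=\nabla f(W_t)$ and $W_1=M_0=0$. Muon sets $M_t=(1-\beta)M_{t-1}+\beta(G_t+\xi_t)$ and $W_{t+1}=W_t-\eta\operatorname{Orth}(M_t)$. Spectral smoothness gives $\|G_1\|_*\le\sqrt{2L\Delta}$ and
$$f(W_{t+1})\le f(W_t)-\eta\|G_t\|_*+2\eta\|M_t-G_t\|_*+L\eta^2/2 .$$
Unrolling the momentum and bounding the noise martingale row by row,
$$\mathbb E\|M_t-G_t\|_*\le(1-\beta)^t\sqrt{2L\Delta}+L\eta/\beta+\sqrt\beta\,\sigma_* .$$
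Hence
$$\frac1N\sum_{t\le N}\mathbb E\|G_t\|_*\le\frac\Delta{\eta N}+\frac{2\sqrt{2L\Delta}}{\beta N}+\frac{3L\eta}\beta+2\sqrt\beta\,\sigma_* .$$
Take $\beta=c/(1+S)$, $\eta=c\beta\varepsilon/L$ and $N=\lceil CT/\beta\rceil$. □

## C PROOFS OF THEOREM 3.2 AND COROLLARY 3.3

The objective has $K\asymp T$ stages, each containing $n=\lfloor p/2\rfloor$ pairs of blocks. To finish a stage, an algorithm must tell the two members of most pairs apart. Until then, only one term, the *wall*, distinguishes them.

### C.1 The hard objective

**One block.** Fix a smooth $\psi$ with $\psi=0$ on $(-\infty,0]$, $\psi=1$ on $[1,\infty)$, and $\psi'>0$ on $(0,1)$. Define
$$\Psi(t)=\int_{-\infty}^t\psi,\qquad B(t)=\Psi(t-1)+\Psi(-t-1),\qquad o(t)=\psi(t)-\psi(-t).$$
Then $\Psi(t)\ge\max\{0,t-1\}$. The function $B$ is even and convex, $B(t)\ge|t|-2$, and $B'\le0$ on $(-\infty,1]$. The function $o$ is odd and nondecreasing, and equals $1$ on $[1,\infty)$.

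For $v\in\mathbb R^m$, put $[v]=\sqrt{1+\|v\|^2}$ and $\hat v=v/[v]$. Given a unit *key* $\tau\in\mathbb R^m$, define
$$y(v)=\tfrac12\Psi\big(4\langle\tau,v\rangle-[v]\big),\qquad r(v)=4\big(1+\langle\tau,\hat v\rangle\big)\in[0,8].$$
The first two derivatives of $[\cdot]$, $y$ and $r$ are bounded by universal constants, and $\|\nabla y\|\le5/2$. Call $v$ *dormant* if $4\langle\tau,v\rangle<[v]$. Then $y$ vanishes near $v$.

**Lemma C.1.** *For every $v$ and $\nu\ge1$, $\|\hat v-\nabla r(v)-\nu\nabla y(v)\|\ge1/5$.*

*Proof.* Let $a=\langle\tau,\hat v\rangle$ and $b=[v]^{-2}=1-\|\hat v\|^2\le1-a^2$. We have
$$\nabla r=4\sqrt b\,(\tau-a\hat v),\qquad \nabla y=2\psi\big((4a-1)[v]\big)(\tau-\hat v/4).$$
If $a\ge1/2$, the factor $\psi$ equals one. The inner product of our vector with $-\tau$ is then at least $-a+2(1-a/4)\ge1/2$.

If $a<1/2$, test against $z=\hat v-\tau$, which has norm at most $2$. Then
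$$\langle\hat v,z\rangle\ge\tfrac12-b,\qquad \langle\tau-\hat v/4,z\rangle\le\tfrac54a-1<0,\qquad \langle\tau-a\hat v,z\rangle=ab-(1-a^2)\le-\tfrac b2 .$$
The inner product is therefore at least $\frac12-b+2b^{3/2}\ge\frac12-\frac1{27}>\frac25$. □

**Stages.** Stage $k\le K$ has pairs $(u_{ki},v_{ki})\in\mathbb R^m\times\mathbb R^m$ for $0\le i<n$. Each pair has an independent key, uniform on $\{\pm m^{-1/2}\}^m$, which defines $y$ and $r$ for both members. Set
$$\zeta_{ki}=y(v_{ki})-y(u_{ki}),\qquad Z_k=\frac1n\sum_io(\zeta_{ki}),\qquad \gamma_1=1,\quad\gamma_{k+1}=\psi(4Z_k-2),$$
and $F=\sum_k\big\{F_k+2\Phi_k\big((y(u_{ki}))_i\big)\big\}$, where
$$F_k=\frac1n\sum_i\Big([u_{ki}]+[v_{ki}]-y(u_{ki})-y(v_{ki})+B(\zeta_{ki})-\gamma_k\big(r(u_{ki})+r(v_{ki})\big)\Big).$$
Note that $F_k$ is unchanged by swapping any pair of stage $k$.

**Walls.** For part (ii), let $\Phi_k(Y)=\bar Y$, where a bar denotes the average over $i$.

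For part (i), choose $\delta\in[1/(4\sqrt h),1/(2\sqrt h)]$ with $n\delta\notin\mathbb Z$. Since $h\le p$ and $p\ge C$, we have $n\delta\ge1$. Draw independent $\theta_{ki}\sim\mathrm{Exp}(1)$ and let $\Phi_k=\widetilde\Phi_k-\widetilde\Phi_k(0)$, where
$$\widetilde\Phi_k(Y)=\min_{t\in\mathbb R}\Big\{t+\frac1n\sum_i\Psi\Big(\frac{Y_i-\theta_{ki}-t}\delta\Big)\Big\}.$$
The minimizer $t^*$ solves
$$\sum_i\psi\big((Y_i-\theta_{ki}-t^*)/\delta\big)=n\delta. \tag{3}$$
Because $n\delta\notin\mathbb Z$, some summand lies in $(0,1)$, so the second derivative in $t$ is positive. Thus $t^*$ is unique and smooth in $Y$.

The function $\Phi_k$ is convex, with partial derivatives in $[0,1/(n\delta)]$. Its Hessian is a Schur complement, of norm at most $\|\psi'\|_\infty/(n\delta^2)$. Using $\Psi(t/\delta)\ge\delta\Psi(t/\delta)\ge t-1$ and $\widetilde\Phi_k(0)\le0$, we get
$$\Phi_k(Y)\ge\bar Y-\bar\theta_k-1. \tag{4}$$

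**Placement.** Reserve $n$ *flat* rows and $R$ *wall* rows. Here $R=\min\{n,\lceil p/h\rceil\}$ in (i) and $R=\min\{n,\lceil p/\chi\rceil\}$ in (ii). Divide the columns into $\lfloor q/(nm)\rfloor$ bands, each with $n$ slots of width $m$.

Assign each stage a distinct pair (band, shift $j$), with $0\le j<R$. Its pair $i$ uses slot $a=(i+j)\bmod n$ of that band. Place $v_{ki}$ in flat row $i$ and $u_{ki}$ in wall row $(a+j)\bmod R$.

All blocks are disjoint. Within a stage, the $v$-blocks have distinct rows and disjoint columns, and each wall row holds at most $2n/R$ of the $u$-blocks. There is enough room if $q\ge pm$ and $q\ge3mKh$ in (i), or $q\ge pm$ and $q\ge3mK\chi$ in (ii).

**Lemma C.2.** *There is a universal $C_1$ such that:*

*(a) If $Z_k\le3/4$ for some $k$, then $\|\nabla F\|_*\ge1/40$.*

*(b) $F$ has row-block curvature with $\sum_i\lambda_i\le C_1$ and $\max_i\lambda_i\le C_1h/p$. In part (ii) this holds with $h=1$.*

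*(c) With probability at least $0.95$, $F(0)-\inf F\le60K$.*

*Proof.* (a) Take the first such $k$, so that $\gamma_k=1$. At least $n/8$ indices have $\zeta_{ki}<1$. For each of them,
$$n\nabla_{v_{ki}}F=\hat v_{ki}-\nabla r(v_{ki})-\nu\nabla y(v_{ki}),$$
$$\nu=1-B'(\zeta_{ki})+4\psi'(4Z_k-2)\,o'(\zeta_{ki})\,\frac1n\sum_{i'}\big(r(u_{k+1,i'})+r(v_{k+1,i'})\big)\ge1 .$$
The last term is absent for $k=K$. Lemma C.1 gives $\sum_i\|\nabla_{v_{ki}}F\|\ge1/40$. A matrix with unit vectors in these blocks and zeros elsewhere has spectral norm one, so duality proves (a).

(b) An average of $n$ functions of disjoint variables, each with bounded first and second derivatives, has gradient norm at most $C/\sqrt n$ and Hessian norm at most $C/n$. Each gate term is a smooth function of two bounded such averages, and each variable enters at most two gate terms. Hence $\|\nabla^2\sum_kF_k\|_2\le C/n$.

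The walls involve disjoint variables, all in wall rows. Their Hessians have norm at most $C/(n\delta^2)\le C'h/p$ in (i) and $C/n$ in (ii). Take the wall rows as one group and the remaining rows as another, and use $R\le2p/h$ in (i).

(c) We have $F(0)\le2K$ and $-y(u)-y(v)+B(\zeta)\ge-2y(u)-2$. With (4), this gives $F(0)-\inf F\le\sum_k(20+2\bar\theta_k)$, where $\bar\theta_k=0$ in (ii). Apply Markov's inequality. □

**Scaling and noise.** Let $f(W)=AF(W/\rho)$, where $A/\rho=80\varepsilon$ and $C_1A/\rho^2=L$. Set $K=\lfloor\Delta/(60A)\rfloor\asymp T$, so that $K\ge24$. On the event in (c), Assumption 2.1 holds. By (a), success requires $Z_k>3/4$ for every $k$.

In (ii), let $k^*$ be the last stage with a non-dormant block at the query point. The oracle multiplies the gradient of wall $k^*$ by $b/\vartheta$, with fresh $b\sim\mathrm{Bernoulli}(\vartheta)$. It is exact if no such stage exists.

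This oracle is unbiased. Its noise lies in the wall rows, each with variance at most $C\varepsilon^2/(nR\vartheta)$. Since $R\le2p/\chi$, Assumption 2.2 holds with $1/\vartheta=c\chi S$. We may assume $\vartheta\le1$, since otherwise (ii) follows from (i) with $h=1$.

**The shuffle.** Each pair has an independent uniform sign $s$. The algorithm supplies two blocks $x^+,x^-$, and $\Pi$ sets $u=x^{s}$ and $v=x^{-s}$. Given the keys, a query determines $Y_i^\pm=y(x_i^\pm)$ and $c_i=o(Y_i^--Y_i^+)\in[-1,1]$. The wall is evaluated at $Y_i=Y_i^{s_i}$, and
$$Z_k=\frac1n\sum_is_ic_i .$$

### C.2 The cost of one stage

Consider a player who knows the keys of a stage, but not its signs or thresholds $\theta_i$. The stage ends at the first query with $Z_k\ge1/2$. Each earlier query returns the wall's contribution to the oracle reply. Define
$$M=\max\{1,\lfloor1/(896\delta)\rfloor\}\ \text{ in (i)},\qquad M=\lceil1/(4\vartheta)\rceil\ \text{ in (ii)}.$$

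**Lemma C.3.** *With probability at least $1/2$, none of the first $M-1$ queries ends the stage.*

*Proof for (ii).* When $b=0$, the wall contributes nothing: it is either omitted or locally constant. Consider the queries made if it never contributes. They are independent of the signs, so each has $Z_k\ge1/2$ with probability at most $e^{-n/8}$, by Hoeffding's inequality. This is at most $\vartheta$ because $p\ge C\ell$. A union bound, including the event that some $b$ equals one, gives probability at most $2\vartheta(M-1)\le1/2$.

*Proof for (i).* Assume $M\ge2$ and fix the player's random seed. We answer $M-1$ queries whether or not the stage ends. We first answer one extra query at $Y=0$, which supplies $\widetilde\Phi_k(0)$.

**A more informative oracle.** A *test at level $t$* exposes $(s_i,\theta_i)$ for all $i$ with $Y_i-\theta_i\ge t$. Given a query, start at $t_0=\max_{i,\pm}Y_i^\pm$ and test at $t_0,t_0-\delta,t_0-2\delta,\dots$. Let $t_1$ be the first level at which more than $n\delta$ indices satisfy the inequality. Make one last test at $t_1-\delta$.

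At that level the left side of (3) exceeds $n\delta$, so $t^*>t_1-\delta$. Every unexposed index therefore has $Y_i-\theta_i<t^*$ and does not affect the wall near the query. The exposed data thus determine the wall's value and all its derivatives.

**Few indices are exposed.** Given the test history, the unexposed pairs $(s_i,\theta_i)$ remain independent. Each has its prior law conditioned on $\theta_i>b_i(s_i)$, for known numbers $b_i(\pm)\ge0$. One test raises these numbers by at most $\delta$. By memorylessness, it exposes $i$ with conditional probability $\pi_i\le\delta$.

Let $X$ count the new exposures in a test. Given that $i$ is exposed, Markov's inequality shows that more than $2n\delta$ others are exposed with probability at most $1/2$. Hence, conditionally on the history,
$$\mathbb E\big[X\,\mathbf 1\{X>2n\delta+1\}\big]\le\tfrac12\mathbb EX .$$
The tests of one query, excluding the last two, expose at most $n\delta$ indices in total. The total $X_{\rm tot}$ for that query therefore satisfies
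$$\mathbb EX_{\rm tot}\le n\delta+2(2n\delta+1)+\tfrac12\mathbb EX_{\rm tot},$$
so $\mathbb EX_{\rm tot}\le14n\delta$.

**The other signs remain uncertain.** Let $m_i$ be the posterior mean of $s_i$. During a test, exposure contributes at most $2\pi_i$ to the expected absolute change of $m_i$. Non-exposure leads to a single new value of $m_i$. Since $m_i$ is a martingale, this case also contributes at most $2\pi_i$. Summing over the tests of all $M$ queries,
$$\mathbb E\sup\sum_i|m_i|\le56Mn\delta\le n/16 .$$
So $\sum_i|m_i|\le n/4$ throughout, with probability at least $3/4$.

While this holds, the next query has $Z_k\ge1/2$ with conditional probability at most $e^{-n/32}$, by conditional independence and Hoeffding's inequality. Finally, $Me^{-n/32}\le1/4$ because $M\le\sqrt p$ and $p\ge C$. □

### C.3 Proof of Theorem 3.2

Take $m=\lceil32\log(10K^2Mn)\rceil\le C\ell$, so the placement fits. Count the output as a last query, and suppose there are fewer than $KM/4$ queries in total.

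Consider the following simulation. During stage $k$, the algorithm knows all data of earlier stages and the keys of stage $k$. Replies are computed as though every block of every later stage were dormant. When stage $k$ ends, we disclose its remaining data and the keys of stage $k+1$.

If $Z_k<1/2$, all later gates vanish near the query. Later stages then contribute only the known terms $[u]+[v]$. Since $F_k$ is swap-invariant, only wall $k$ involves undisclosed data. The reply to a query that ends the stage is determined by the data disclosed at that moment. Thus Lemma C.3 applies to each stage, conditionally on the past.

In the simulation, each query is independent of the keys of later stages. By Hoeffding's inequality, a given later block is non-dormant with probability at most $e^{-m/32}$. Except with probability $(KM/4)\,2Kn\,e^{-m/32}\le0.05$, all these blocks are dormant and the simulation coincides with the true run.

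On that event, success requires all $K$ stages to end, because a dormant stage has $Z_k=0$. More than $3K/4$ stages must then end in fewer than $M$ queries. By Lemma C.3 and the Azuma–Hoeffding inequality, this has probability at most $e^{-K/8}\le0.05$.

The algorithm therefore succeeds with probability at most $0.1$. The instance is admissible with probability at least $0.95$, so a valid algorithm would succeed with probability at least $0.95\cdot\frac23$. Hence $N_{\rm blind}\ge KM/4-1\ge KM/8$. Finally, $M\ge c\sqrt h$ in (i) and $M\ge c\chi S$ in (ii). □

### C.4 Proof of Corollary 3.3

Let $C_0$ be the constant of Theorem 3.2, $p'=\lfloor p/(C_0\ell)\rfloor$ and $a=p'/p$. Apply the theorem on $p'$ rows with
$$L'=aL,\quad \sigma_*'=\sqrt a\,\sigma_*,\quad h'=\min\{h,p',q/T\},\quad \chi'=\min\{\chi,p',q/T\}.$$
Then $T'=aT$ and $S'=aS$, and the hypotheses hold. Add $p-p'$ unused rows, each with $\lambda_i=\kappa\le L'/p'=L/p$. The padded instance satisfies Assumptions 2.1 and 2.2 with the original parameters. The bound $cT'(\sqrt{h'}+\chi'S')$ gives the first claim.

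For the second, take scalars $v_i=W_{ii}$ and $u_i=W_{pi}$ for $1\le i\le n$, and the convex function
$$F=\frac1n\sum_i\big(-u_i-v_i+B(v_i-u_i)\big)+2\Phi_1(u),$$
with the wall of part (i). Put $Z_1=n^{-1}\sum_io(v_i-u_i)$. Since $\partial_{v_i}F\le-1/n$ whenever $v_i-u_i<1$, the conclusions of Lemma C.2 hold with $K=1$. Scale and shuffle as before. By Lemma C.3, fewer than $M$ queries, including the output, succeed with probability at most $\frac12<0.95\cdot\frac23$. □

## D PROOF OF THEOREM 3.4

For $s\sim\mathrm{Exp}(1)$, integration by parts gives the identity of Zhang & Cutkosky (2024):
$$\mathbb E[f(x+sM)-f(x)]=\mathbb E\langle\nabla f(x+sM),M\rangle. \tag{5}$$

**Lemma D.1.** *If $P$ is an orthogonal projection and $P\nabla f$ is $\mu$-Lipschitz, then Algorithm 1 satisfies*
$$\mathbb Ef(x_{n+1})\le f(x)-\delta\|P\nabla f(x)\|+5\mu\delta^2 .$$

*Proof.* Write $G_t=\nabla f(y_t)$, $Q=\sum_t\mathbb E\|G_t\|^2$ and $D=\delta/n$. Since $\eta\le1/(4\Lambda)$, smoothness and (5) give
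$$\mathbb Ef(x_{n+1})-f(x)\le\sum_t\mathbb E\langle G_t,M_t\rangle-\tfrac78\eta Q+\tfrac18n\eta\sigma^2 .$$
Let $u=-DP\nabla f(x)/\|P\nabla f(x)\|$, or $u=0$ if the denominator vanishes. Telescoping $\|M_{t+1}-u\|^2\le\|M_t-\eta g_t-u\|^2$ yields
$$\sum_t\mathbb E\langle G_t,M_t-u\rangle\le\frac{D^2}{2\eta}+\frac\eta2(Q+n\sigma^2).$$
Summing the steps gives $\mathbb E\|y_t-x\|\le\delta+\eta\sqrt{nQ}+\eta\sigma\sqrt n$. Since $u=Pu$,
$$\sum_t\mathbb E\langle G_t,u\rangle\le-\delta\|P\nabla f(x)\|+\mu\delta\big(\delta+\eta\sqrt{nQ}+\eta\sigma\sqrt n\big).$$
The choices of $n$ and $\eta$ give $D^2/\eta=\mu\delta^2$, $n\eta\sigma^2\le\mu\delta^2$ and $\eta\sigma\sqrt n\le\delta$. Also,
$$\mu\delta\eta\sqrt{nQ}\le\eta Q/4+n\eta\mu^2\delta^2\le\eta Q/4+\mu\delta^2 .$$
Adding these estimates leaves a negative coefficient on $Q$ and a coefficient below $5$ on $\mu\delta^2$. □

*Proof of Theorem 3.4.* Let $\alpha=\varepsilon/(800L)$. For $0\le j\le\lceil\log_{16}h\rceil$, set
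$$\mu_j=16^jL/p,\qquad\delta_j=8^{-j}\alpha\sqrt p,\qquad Z=\sum_j2^j\le4h^{1/4}.$$
Starting from zero, run $K=\lceil80Z\Delta/(\alpha\varepsilon)\rceil$ epochs. Each uses $(\mu_j,\delta_j)$ with probability $2^j/Z$. Output the starting point of a uniformly chosen epoch.

Let $P_j$ project onto the rows with $\lambda_i\le\mu_j$. Every row is covered at the last level, and at most $16^{1-j}p$ rows are first covered at level $j$. Therefore
$$\|G\|_*\le\sum_j4^{1-j}\sqrt p\,\|P_jG\|=\frac4\alpha\sum_j2^j\delta_j\|P_jG\| .$$
Also, $\sum_j2^j\mu_j\delta_j^2\le2L\alpha^2$. By (2) and Lemma D.1, an epoch from $x$ decreases $f$ in expectation by at least $(\alpha\|\nabla f(x)\|_*/4-10L\alpha^2)/Z$. Telescoping,
$$\mathbb E\|\nabla f(\widehat x)\|_*\le\frac{4Z\Delta}{\alpha K}+40L\alpha\le\frac\varepsilon{10}.$$
The expected number of queries is at most
$$CT\sum_j2^j\Big(1+4^{-j}\sqrt h+4^{-j}p\sigma^2/\varepsilon^2\Big)\le C'T\big(\sqrt h+p\sigma^2/\varepsilon^2\big).$$
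Stop if ten times this budget is reached. Two applications of Markov's inequality give success probability at least $0.8$. The method is permutation-equivariant, so it is layout-blind. □

## E PROOF OF THEOREM 3.5

### E.1 The algorithm

In this appendix $c$ is a fixed small constant, and $C$ does not depend on it. Set
$$\alpha=\frac{c\varepsilon}{L\ell^2},\qquad K=\Big\lceil\frac{\ell^3}{c^2}\Big(T+q+\frac{hq}{k^4}\Big)\Big\rceil,\qquad n=\Big\lceil\frac{\sigma_*^2}{L^2\alpha^2}+k+\frac\ell c\Big\rceil,\qquad D=\frac\alpha n .$$
There are $J\le C\ell$ levels $\rho\in\{1,\frac12,\dots,2^{-\lceil\log_2p\rceil}\}$. Level $\rho$ has parameters $\mu=\rho L$ and $b=\rho\alpha\varepsilon$, and its own weight matrix $w$, initially all ones.

Starting from zero, run $K$ epochs of Algorithm 2, each at a uniformly random level. Output the starting point of a uniformly chosen epoch. All operations below are entrywise, and $s_t,s_t'$ are independent $\mathrm{Exp}(1)$ scalars.

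**Algorithm 2** Weighted epoch from $x_1=x$, with $M_1=V_0=0$

1. For $t=1,\dots,n$:
   - Query $g_t$ at $y_t=x_t+s_t\,w\circ M_t$.
   - With $a_t=\max\{\mu n^2,\sqrt{V_{t-1}}/D\}$, set
   $$M_{t+1}=\arg\min_{|M|\le D}\big\{g_tM+\mu nM^2+\tfrac{a_t}2(M-M_t)^2\big\},\qquad d_t=M_{t+1}-M_t .$$
   - Query $g_t'$ at $x_{t+1}=y_t+s_t'\,w\circ d_t$. Set $e_t=g_t'-g_t$ and $V_t=V_{t-1}+e_t^2$.
2. With $\bar g=n^{-1}\sum_tg_t$ and $V=V_n$, define the gain and cost
$$\Gamma=\min\Big\{b,\max_{|z|\le\alpha}(-z\bar g-2\mu z^2)\Big\},\qquad X=8\min\Big\{\frac V{\mu n^2},D\sqrt V\Big\}.$$
3. Let $\beta$ be twice the maximum of $b$ and all costs of this entry at this level so far. Replace $w$ by $w(1+(\Gamma-X)/\beta)$, clipped to $[1/K,1]$. Return $x_{n+1}$.

The algorithm is permutation-equivariant. It makes $2nK$ queries, which is the claimed order.

### E.2 Progress and weights

Define the movement of an epoch by
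$$\mathcal M=\sum_t\big(\mu n\|w\circ M_{t+1}\|^2+\tfrac14\mu n^2\|w\circ d_t\|^2\big).$$
By Cauchy–Schwarz and $\mathbb Es^2=2$,
$$\mathbb E\|y_t-x\|^2\le16\,\mathbb E\mathcal M/\mu. \tag{6}$$

**Lemma E.1.** *Each epoch satisfies $\mathbb E[f(x_{n+1})-f(x)]\le\mathbb E[\langle w,X-\Gamma\rangle-\mathcal M]$.*

*Proof.* By (5), the left side equals $\mathbb E\sum_t\langle w,g_t\circ M_{t+1}+e_t\circ d_t\rangle$. Fix an entry and $|z|\le\alpha$, and put $u=z/n$. Strong convexity of the update gives
$$g_tM_{t+1}+\mu nM_{t+1}^2+\tfrac{a_t}2d_t^2\le g_tu+\mu nu^2+\tfrac{a_t}2\big((u-M_t)^2-(u-M_{t+1})^2\big).$$
The right sides sum to at most $z\bar g+2\mu z^2+2D^2(a_n-a_1)$. Since $a_n-a_1\le(\sqrt V/D-\mu n^2)_+$, the last term is at most $X/4$.

Next,
$$e_td_t-\tfrac{a_t}4d_t^2\le\min\{e_t^2/a_t,\,2D|e_t|\}\le\min\{e_t^2/(\mu n^2),\,3De_t^2/\sqrt{V_t}\}.$$
The last bound follows by separating the cases $e_t^2\le V_{t-1}$ and $e_t^2>V_{t-1}$. Since $\sum_te_t^2/\sqrt{V_t}\le2\sqrt V$, these terms sum to at most $3X/4$. Adding and optimizing over $z$,
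$$\sum_t\big(g_tM_{t+1}+e_td_t+\mu nM_{t+1}^2+\tfrac14\mu n^2d_t^2\big)\le X-\Gamma .$$
Multiply by $w$, use $w^2\le w$, and sum over entries. □

**Lemma E.2.** *For each entry and level, summing over the epochs at that level,*
$$\sum w(X-\Gamma)\le4b+4\max X, \tag{7}$$
$$\sum w(X-\Gamma)\le-\sum\Gamma+(5+4\log K)\sum X. \tag{8}$$

*Proof.* Let $r=(\Gamma-X)/\beta\in[-\frac12,\frac12]$, and let a prime denote an updated value. Since $w'\le w(1+r)+1/K$, we have $w(X-\Gamma)\le\beta(w-w'+1/K)$. As $\beta$ is nondecreasing, summation by parts bounds the total by twice the last $\beta$. This proves (7).

Let $\phi=\log(1/w)\in[0,\log K]$, which is initially zero. If $r>0$, then $\phi-\phi'=\min\{\phi,\log(1+r)\}\ge(1-w)r/2$. If $r\le0$, then $\phi'-\phi\le2X/\beta$. In both cases,
$$(1-w)(\Gamma-X)\le2\beta(\phi-\phi')+4X .$$
Each increment of $\beta$ is at most $2X$, so summation by parts gives $\sum\beta(\phi-\phi')\le2\log K\sum X$. Adding $\sum(X-\Gamma)$ proves (8). □

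### E.3 The stationarity bound

Let $\omega_i=\max\{\lambda_i/L,\sigma_i/\sigma_*\}$, with $0/0=0$. Then $\omega_i\le1$ and $\sum_i\omega_i\le2$. At level $\rho$, call row $i$ and its entries *good* if $\omega_i\le\rho$. On the good rows, the gradient is $\mu$-Lipschitz by (2), and the total noise variance is at most $\rho\sigma_*^2$. At most $2q/\rho$ entries are not good.

We apply (8) to good entries and (7) to the others. Throughout, we use $\sigma_*^2/n\le L^2\alpha^2$.

**Costs of good entries.** The matrix $e_t$ is a gradient difference along $s_t'\,w\circ d_t$ plus two noise terms. Therefore, in each epoch,
$$\mathbb E\sum_{\rm good}X\le\frac C{\mu n^2}\Big(\mu^2\,\mathbb E\sum_t\|w\circ d_t\|^2+n\rho\sigma_*^2\Big)\le C'\big(\mathbb E\mathcal M/n^4+L\alpha^2\big).$$
We have $\log K\le C\ell\log(1/c)$ and $n\ge\ell/c$. For small $c$, it follows that
$$(5+4\log K)\,\mathbb E\sum_{\rm good}X\le\tfrac14\mathbb E\mathcal M+CL\alpha^2\log K. \tag{9}$$

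**Maximal costs.** Fix a level. Let $\sum'$ run over all steps at that level, and let $\mathcal M_\rho$ be its total movement. Cauchy–Schwarz within each row gives
$$\sum_{\rm entries}\max X\le8D\sqrt q\,\sum_{i=1}^p\Big({\sum}'\|(e_t)_{i,:}\|^2\Big)^{1/2}.$$
Split $e_t$ into its noise part and its gradient difference $E_t$. The noise contributes at most $2\sigma_*\sqrt{nK}$ to the expectation of the sum over $i$.

By (1), $\sum_i\|(E_t)_{i,:}\|^2/\lambda_i\le\Lambda\|s_t'\,w\circ d_t\|^2$, where rows with $\lambda_i=0$ contribute nothing. By Cauchy–Schwarz over rows and $\Lambda/\mu\le2h$, the gradient differences contribute at most
$$\Big(2L\Lambda\,\mathbb E{\sum}'\|w\circ d_t\|^2\Big)^{1/2}\le\frac4n\sqrt{hL\,\mathbb E\mathcal M_\rho}.$$
Young's inequality and $n\ge k$ now give
$$4\,\mathbb E\sum_{\rm entries}\max X\le\tfrac14\mathbb E\mathcal M_\rho+CL\alpha^2\big(\sqrt{qK}+hq/k^4\big). \tag{10}$$

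**Gains of good entries.** Suppose an epoch starts at a point whose gradient $G$ has $\|G\|_*>\varepsilon$. Put $t=\varepsilon/\sum_i\|G_{i,:}\|\le1$ and $\nu_i=t\|G_{i,:}\|/\varepsilon$, so that $\sum_i\nu_i=1$. Assign row $i$ to the smallest level $\rho\ge\max\{\omega_i,\nu_i\}$. Level $\rho$ receives at most $6/\rho$ rows, all of them good.

Let $z^\rho$ equal $-\alpha tG_{i,:}/\|G_{i,:}\|$ on the nonzero rows assigned to $\rho$, and zero elsewhere. Its entries are at most $\alpha$ in magnitude, and
$$\mu\|z^\rho\|^2\le6L\alpha^2,\qquad 0\le-z^\rho\circ G\le b\ \text{ entrywise},\qquad \sum_\rho\langle-z^\rho,G\rangle=\alpha\varepsilon .$$
If the epoch uses level $\rho$ and $P$ projects onto its good rows, then
$$\sum_{\rm good}\Gamma\ge\langle-z^\rho,G\rangle-\|z^\rho\|\,\|P(\bar g-G)\|-2\mu\|z^\rho\|^2 .$$
By (6), $\mathbb E\|P(\bar g-G)\|^2\le32\mu\,\mathbb E\mathcal M+2\rho\sigma_*^2/n$. Bound the middle product by $32\mu\|z^\rho\|^2+\|P(\bar g-G)\|^2/(128\mu)$ and average over the level. Conditionally on the past,
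$$\mathbb E\sum_{\rm good}\Gamma\ge\frac{\alpha\varepsilon}J\,\mathbf 1\{\|G\|_*>\varepsilon\}-\tfrac14\mathbb E\mathcal M-CL\alpha^2. \tag{11}$$
This also holds when $\|G\|_*\le\varepsilon$, because $\Gamma\ge0$.

**Summation.** Let $\pi$ be the probability that the output is not $\varepsilon$-stationary. Sum Lemma E.1 over all epochs and insert (7)–(11). The movement terms have total coefficient $-\frac14$ and can be dropped. Since $f(0)-\inf f\le\Delta$,
$$\frac{\alpha\varepsilon}JK\pi\le\Delta+8Jq\alpha\varepsilon+CL\alpha^2\big(K\log K+J\sqrt{qK}+Jhq/k^4\big).$$
Substituting $\alpha$ and $K$ gives $\pi\le Cc\log(1/c)$. This is at most $1/3$ for small enough $c$. □
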